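\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{bm}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{Validity of Random-Base Quantum Tomography from the Composition of Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Wang \textit{et al.} that, when $N$ spins are measured along random local axes, the Kullback-Leibler divergence between two outcome distributions bounds the distance between the underlying states. Since a product of rotations is a rotation, the linear span of the measured projectors is closed under multiplication, and one product of three of its elements gives any matrix unit. The proof uses neither a formula for rotated spin states nor integration over the rotation group. It covers every spin, all mixed states and every probability density for the axes, and it gives the bound with the optimal power of the distance.
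\end{abstract}

\maketitle

\section{Introduction}

Rotating each qudit separately and reading it out is among the easiest experiments on a many-body quantum device. Wang \textit{et al.}~\cite{wang} built a quantum state tomography (QST) scheme on this operation: every replica of the target is measured once, along freshly drawn spin axes, and a model is fitted by maximum likelihood. Their main theorem, in Appendix A of Ref.~\cite{wang}, states that the Kullback-Leibler (KL) divergence between the outcome distributions of the target and the model bounds the distance between the two states. Most of their proof goes into showing that the measurements are informationally complete, by comparing coefficients in products of Wigner's $d$-functions.

Completeness of spin measurements has a long history~\cite{newton}, and several other proofs are available. One expands the state in spherical harmonics and Clebsch-Gordan coefficients~\cite{manko}. Another obtains an inversion formula from the Haar measure of $SU(2)$ and Schur's lemma~\cite{dariano}, tools that also underlie recent work on classical shadows~\cite{west}. The shortest that we know uses spin coherent states~\cite{arecchi,amiet}: one derives their binomial expansion in a stereographic coordinate $\zeta$, writes a rescaled outcome probability as a polynomial in $\zeta$ and $\bar\zeta$, and recovers the state from the independence of the monomials $\bar\zeta^{j}\zeta^{k}$. The question has also been studied for other compact groups~\cite{simon} and other tuples of observables~\cite{schwonnek}.

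These proofs for spins compute how the state enters the statistics. Our point is that the theorem does not need this computation. The span of the measured projectors is an algebra, because it is also the span of the rotations. An algebra that contains the diagonal matrices and one matrix without zero entries contains every matrix. The only properties of spin required are the group law and the positions of the nonzero entries of $s^z$ and $s^x$.

The ingredients are classical, and we claim only their arrangement into a shorter proof. The closest earlier work is that of D'Ariano, Maccone and Paini~\cite{dariano}, from which we take the passage between projectors and rotations. That the rotations span all matrices is an instance of Burnside's theorem~\cite{burnside}, which we do not invoke. Isolating a matrix element between two projectors is the device behind direct measurement of the density matrix by weak measurements~\cite{lundeen,thekkadath}. The norm associated with a measurement comes from Refs.~\cite{matthews,lancien}, and its use with Pinsker's inequality is standard~\cite{rippchen}.

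We describe the measurement and state the theorem in Sec.~\ref{s2}, and test its sharpness in Sec.~\ref{s3}. The complete proof is in Appendix~\ref{val}.

\section{Procedure}\label{s2}

The system consists of $N$ spins of size $S\in\{\frac12,1,\frac32,\dots\}$, each of dimension $q=2S+1$, and $\hbar=1$. The target $\sigma$ and the model $\tilde\rho$ are arbitrary density operators.

\subsection{Measurement}

For a unit vector $\bm n$ and $m\in\{-S,\dots,S\}$, let $P_{\bm n,m}$ project onto the eigenvector of $\bm n\cdot\bm s$ with eigenvalue $m$. In each run the axes $\{\bm n\}=(\bm n_1,\dots,\bm n_N)$ are drawn from a probability density $f$, taken with respect to the uniform probability measure $\dd\{\bm n\}$ on the product of $N$ spheres. The axes may be correlated. The outcome $\{m\}=(m_1,\dots,m_N)$ corresponds to the projector
\begin{equation}
P_{\{\bm n,m\}}=P_{\bm n_1,m_1}\otimes\cdots\otimes P_{\bm n_N,m_N},
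\end{equation}
so a state $\rho$ produces records with the density
\begin{equation}\label{eq:density}
\mathbb P[\rho](\{\bm n,m\})=f(\{\bm n\})\Tr[\rho P_{\{\bm n,m\}}].
\end{equation}
We write $\int\dd\{\bm n,m\}$ for $\int\dd\{\bm n\}\sum_{\{m\}}$, and set
\begin{equation}\label{eq:KL}
\KL(\mathbb P[\sigma]\|\mathbb P[\tilde\rho])
=\int\dd\{\bm n,m\}\,\mathbb P[\sigma]\ln\frac{\mathbb P[\sigma]}{\mathbb P[\tilde\rho]},
\end{equation}
which may be infinite. In Ref.~\cite{wang} the labels $(\bm n_j,m_j)$ and $(-\bm n_j,-m_j)$ are merged, as they name the same projector. The ratio $\mathbb P[\sigma]/\mathbb P[\tilde\rho]$ depends only on the projector, so merging does not change the divergence.

The theorem is the following. \textit{For every $N$ and $S$, every probability density $f$ and every norm $\|\cdot\|$ on the $q^N\times q^N$ matrices, there is a constant $C>0$ such that all density operators $\sigma,\tilde\rho$ satisfy}
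\begin{equation}\label{eq:main}
\sqrt{2\KL(\mathbb P[\sigma]\|\mathbb P[\tilde\rho])}\ \ge\ C\,\|\sigma-\tilde\rho\|.
\end{equation}

The bound of Ref.~\cite{wang} has $\frac C2\|\sigma-\tilde\rho\|^2$ on the right, in a Schatten norm. It follows from Eq.~(\ref{eq:main}), since two states are at most $2$ apart in any such norm. That work also asks that $f$ not be ``ill-shaped'', so that an integrand with vanishing weighted integral vanishes almost everywhere. Here $f$ is unrestricted and may, for example, be supported on small spherical caps.

\subsection{Training}

With unlimited data, the model is fitted by minimizing
\begin{equation}
\mathcal L(\tilde\rho)=-\int\dd\{\bm n,m\}\,\mathbb P[\sigma]\ln\Tr[\tilde\rho P_{\{\bm n,m\}}].
\end{equation}
The value $\mathcal L(\sigma)$ is an average of Shannon entropies and lies in $[0,N\ln q]$. The excess $\mathcal L(\tilde\rho)-\mathcal L(\sigma)$ equals the divergence in Eq.~(\ref{eq:KL}). Hence Eq.~(\ref{eq:main}) says that $\sigma$ is the only minimizer of $\mathcal L$, and that a model whose cost is within $\eta$ of the minimum lies within $\sqrt{2\eta}/C$ of the target. This is the sense in which the scheme is valid.

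\section{Analytical Tests}\label{s3}

Two examples, which the proof does not use, mark the limits of the theorem.

\subsection{Sharpness}

Take $N$ qubits, uniform $f$, and $Z=2s^z$. For $0<\epsilon\le1$ let $\tilde\rho=2^{-N}\mathrm I$ and $\sigma=2^{-N}(\mathrm I+\epsilon Z^{\otimes N})$, so that $\|\sigma-\tilde\rho\|_1=\epsilon$. Then
\begin{equation}
\frac{\mathbb P[\sigma]}{\mathbb P[\tilde\rho]}=1+\epsilon\prod_{j=1}^N 2m_jn_j^z .
\end{equation}
Using $\ln x\le x-1$ and the spherical average $1/3$ of $(n^z)^2$, we find $\KL\le 3^{-N}\epsilon^2$. Letting $\epsilon\to0$ shows that no smaller power of the distance can stand in Eq.~(\ref{eq:main}). Moreover $C\le\sqrt2\,3^{-N/2}$ for the trace norm in this setting. The favorable scaling found numerically in Ref.~\cite{wang} for matrix product states is therefore a separate matter from the theorem.

\subsection{Singular Distributions}

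Suppose that all axes lie in the $xz$ plane, so that their distribution has no density. Every measured projector is then a real symmetric matrix in the standard basis, and a state has the same statistics as its transpose. Thus the existence of a density cannot simply be dropped from the hypotheses.

\section{Conclusion and Outlook}

The validity of QST on random spin bases follows from Pinsker's inequality and the fact that the measured projectors span an algebra. The argument recovers the theorem of Ref.~\cite{wang} in full, with no condition on the density and with the optimal power of the distance. Like the original proof, it does not evaluate $C$. It also leaves aside the finer information that the computational methods supply, such as inversion formulas~\cite{dariano} and minimal sets of axes~\cite{amiet}. For the scheme itself, a natural next step is to estimate the best constant in Eq.~(\ref{eq:main}) when both states have small bond dimension.

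\begin{thebibliography}{99}
\bibitem{wang} J. Wang, Z.-Y. Han, S.-B. Wang, Z. Li, L.-Z. Mu, H. Fan, and L. Wang, \textit{Scalable Quantum Tomography with Fidelity Estimation}, arXiv:1712.03213.
\bibitem{newton} R. G. Newton and B.-L. Young, Ann. Phys. (N.Y.) \textbf{49}, 393 (1968).
\bibitem{manko} V. I. Man'ko and O. V. Man'ko, JETP \textbf{85}, 430 (1997).
\bibitem{dariano} G. M. D'Ariano, L. Maccone, and M. Paini, J. Opt. B \textbf{5}, 77 (2003), arXiv:quant-ph/0210105.
\bibitem{west} M. West \textit{et al.}, \textit{Classical shadows with arbitrary group representations}, arXiv:2604.01429.
\bibitem{arecchi} F. T. Arecchi, E. Courtens, R. Gilmore, and H. Thomas, Phys. Rev. A \textbf{6}, 2211 (1972).
\bibitem{amiet} J.-P. Amiet and S. Weigert, J. Phys. A \textbf{32}, L269 (1999), arXiv:quant-ph/9903067.
\bibitem{simon} B. Simon, Commun. Math. Phys. \textbf{71}, 247 (1980).
\bibitem{schwonnek} R. Schwonnek and R. F. Werner, J. Math. Phys. \textbf{61}, 082103 (2020).
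\bibitem{burnside} W. Burnside, Proc. London Math. Soc. (2) \textbf{3}, 430 (1905).
\bibitem{lundeen} J. S. Lundeen and C. Bamber, Phys. Rev. Lett. \textbf{108}, 070402 (2012), arXiv:1112.5471.
\bibitem{thekkadath} G. S. Thekkadath \textit{et al.}, Phys. Rev. Lett. \textbf{117}, 120401 (2016), arXiv:1604.07917.
\bibitem{matthews} W. Matthews, S. Wehner, and A. Winter, Commun. Math. Phys. \textbf{291}, 813 (2009).
\bibitem{lancien} C. Lancien and A. Winter, Commun. Math. Phys. \textbf{323}, 555 (2013), arXiv:1206.2884.
\bibitem{rippchen} T. Rippchen, S. Sreekumar, and M. Berta, \textit{Locally-Measured R\'enyi Divergences}, arXiv:2405.05037.
\bibitem{csiszar} I. Csisz\'ar and J. K\"orner, \textit{Information Theory: Coding Theorems for Discrete Memoryless Systems} (Cambridge University Press, 2011).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Proof of the Divergence Bound}\label{val}

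On the complex $q^N\times q^N$ matrices define the seminorm
\begin{equation}
\|\alpha\|_f=\int\dd\{\bm n,m\}\,f(\{\bm n\})\,\big|\Tr[\alpha P_{\{\bm n,m\}}]\big| .
\end{equation}
Pinsker's inequality~\cite{csiszar} states that $\sqrt{2\KL(\mathbb P\|\mathbb Q)}\ge\int|\mathbb P-\mathbb Q|$ for any two probability densities with respect to a common measure. By Eq.~(\ref{eq:density}) it gives
\begin{equation}\label{eq:pinsker}
\sqrt{2\KL(\mathbb P[\sigma]\|\mathbb P[\tilde\rho])}\ \ge\ \|\sigma-\tilde\rho\|_f .
\end{equation}
It remains to show that $\|\cdot\|_f$ is a norm. We first show that the projectors span all matrices.

\subsection{One spin}

Let $\mathcal A$ be the complex linear span of all the $P_{\bm n,m}$. The rotations $R_{\bm n}(\theta)=\e^{-\ii\theta\,\bm n\cdot\bm s}$ and the projectors are discrete Fourier transforms of each other:
\begin{equation}\label{eq:fourier}
R_{\bm n}(\theta)=\sum_{m}\e^{-\ii m\theta}P_{\bm n,m},
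\qquad
P_{\bm n,m}=\frac1q\sum_{k=0}^{q-1}\e^{2\pi\ii mk/q}\,R_{\bm n}(2\pi k/q).
\end{equation}
So $\mathcal A$ is also the span of the rotations. These are exactly the matrices that represent $SU(2)$ on spin $S$, so a product of two rotations is a rotation. Hence \textit{$\mathcal A$ is closed under multiplication.}

Now take $X=\e^{s^x}=\sum_m\e^{m}P_{\bm x,m}\in\mathcal A$. In the standard eigenbasis $|m\rangle$ of $s^z$, the entries of $s^x$ are nonnegative, and they are positive between neighboring values of $m$. The exponential series then shows that every entry of $X$ is positive. Since
\begin{equation}\label{eq:unit}
P_{\bm z,m}\,X\,P_{\bm z,m'}=\langle m|X|m'\rangle\;|m\rangle\langle m'|
\end{equation}
belongs to $\mathcal A$, so does every $|m\rangle\langle m'|$. Thus $\mathcal A$ consists of all $q\times q$ matrices.

\subsection{Any number of spins}

Tensor products of spanning sets span, so the $P_{\{\bm n,m\}}$ span all $q^N\times q^N$ matrices. Given $\alpha\ne0$, there is therefore an outcome $\{m\}$ for which the function $\{\bm n\}\mapsto\Tr[\alpha P_{\{\bm n,m\}}]$ is not identically zero. Each $P_{\bm n,m}$ is a polynomial in $\bm n\cdot\bm s$ with coefficients independent of $\bm n$, by Lagrange interpolation. The function is thus a nonzero trigonometric polynomial in the spherical angles of the axes, and so it is nonzero almost everywhere. As $f$ is positive on a set of positive measure, $\|\alpha\|_f>0$.

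Hence $\|\cdot\|_f$ is a norm. All norms on a finite-dimensional space are equivalent, so $\|\cdot\|_f\ge C\|\cdot\|$ for some $C>0$, and Eq.~(\ref{eq:pinsker}) yields
\begin{equation*}
\sqrt{2\KL(\mathbb P[\sigma]\|\mathbb P[\tilde\rho])}\ \ge\ \|\sigma-\tilde\rho\|_f\ \ge\ C\,\|\sigma-\tilde\rho\| .
\end{equation*}
This proves Eq.~(\ref{eq:main}). \hfill$\square$

\end{document}
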